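# A short proof of the extended formulations for convex envelopes of Ballerstein and Michaels

Claude

*Autonomous unpublished manuscript*

**Abstract** Ballerstein and Michaels described the convex hull of the epigraph of a function $f(x,y)$ on a full-dimensional box, lifted by the multilinear monomials in $x$ and their products with each $y_k$. They assume that $f$ is component-wise concave in $x$ and that, at each vertex of the $x$-box, it is convex in $y$ or, for univariate $y$, either convex or concave. We prove these descriptions, with their explicit coefficients, by one short argument that uses only the chord inequality for concave functions and Jensen's inequality. For continuous functions on a full-dimensional box, the argument also shows exactly when the description built from the convex envelopes at the vertices is correct.

**Keywords** Convex envelope · Component-wise concave functions · Extended formulation · Reformulation–Linearization-Technique · Multilinear interpolation

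## 1 Introduction

Deterministic global optimization depends on good convex underestimators of nonconvex functions. The tightest one, the *convex envelope*, is seldom available in closed form. It can become explicit, however, once additional variables are allowed.

The purpose of this note is to give an elementary proof of such a result, due to Ballerstein and Michaels [3, Thms. 4 and 5]. Let $X=[l^x,u^x]\subseteq\mathbf R^{n_x}$ and $Y=[l^y,u^y]\subseteq\mathbf R^{n_y}$ be full-dimensional boxes, and let $V$ be the vertex set of $X$. The result concerns functions $f:X\times Y\to\mathbf R$ that are *component-wise concave* in $x$, that is, concave in each $x_j$ when all other variables are fixed, and that belong to one of two classes.

**Class 1:** $n_y\le 1$, and for each $v\in V$ the function $f(v,\cdot)$ is convex or concave.

**Class 2:** $n_y$ is arbitrary, and for each $v\in V$ the function $f(v,\cdot)$ is convex.

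Put $N_x:=\{1,\dots,n_x\}$ and $x^J:=\prod_{j\in J}x_j$. Let $\Phi(x,y)$ be the vector of the monomials $x^J$, for $\emptyset\ne J\subseteq N_x$, and $y_kx^J$, for $J\subseteq N_x$ and $1\le k\le n_y$. The set to be described is

$$
\mathcal E_f:=\operatorname{conv}\{(\Phi(x,y),\mu)\mid x\in X,\ y\in Y,\ \mu\ge f(x,y)\}. \tag{1}
$$

For continuous $f$, its projection onto the $(x,y,\mu)$-space is the epigraph of the convex envelope. It is shown in [3] that, for both classes, $\mathcal E_f$ is given by an explicit polytope and one further explicit inequality. Envelopes in the original space had been found for certain subclasses by Khajavirad and Sahinidis [5,6].

The polytope comes from the Reformulation–Linearization-Technique (RLT) of Sherali and Adams [9,10]. These authors also developed the RLT in terms of Lagrange interpolating polynomials [1] and extended it to mixed-discrete convex programs [11]. Sherali [8] applied it to envelopes of multilinear functions. The proof in [3] combines the RLT with a reduction to the vertices of $X$ from [12,14], with disjunctive programming [2], and with the solution of a nonlinear system of equations. For multilinear monomials over products of simplices, He and Tawarmalani [4] also use vertex reduction and disjunctive programming.

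The closest later work that we know is by Tawarmalani [13]. He relates the RLT to disjunctive programming through barycentric coordinates, for functions that are concave in $x$ and convex in $y$. The coordinates we use are those of [1,9,13], and the inequalities we use are classical. Our contribution is a direct argument that needs none of the convex hull theorems just mentioned and treats both classes at once.

Section 2 contains the whole argument and settles the case $n_y=0$. In Sect. 3, we read off the formulas for the two classes and compare the proof with those in the literature.

## 2 RLT-based formulations from multilinear interpolation

In this section, $X$ is a full-dimensional box and $Y\subseteq\mathbf R^{n_y}$ may be any nonempty convex set. The set $\mathcal E_f$ is still defined by Eq. (1).

### 2.1 Bound-factor products

For $v\in V$, let $\hat v$ be the opposite vertex of $X$, and define the normalized bound-factor product

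$$
b_v(x):=\prod_{j\in N_x}\frac{\hat v_j-x_j}{\hat v_j-v_j}.
$$

Every factor is nonnegative on $X$. The following fact is well known.

**Lemma 1** *If $h:X\to\mathbf R$ is component-wise concave, then $h(x)\ge\sum_{v\in V}b_v(x)h(v)$ for all $x\in X$. Equality holds if $h$ is affine in each variable.*

*Proof* The two possible values of the $j$-th factor of $b_v(x)$ are the weights that express $x_j$ as a convex combination of $l^x_j$ and $u^x_j$. Apply concavity with these weights to $x_1,\dots,x_{n_x}$ in turn. If $h$ is affine in each variable, every step is an equation. □

We write points of the extended space as $\zeta=(z,w^1,\dots,w^{n_y})$, where $z_J$ stands for $x^J$ and $w^k_J$ stands for $y_kx^J$. We set $z_\emptyset:=1$. For a linear combination $q$ of $1$ and the entries of $\Phi$, the *linearization* $[q]_L(\zeta)$ is obtained by replacing each monomial with its variable. It is linear in $q$ and affine in $\zeta$, and $[q]_L(\Phi(x,y))=q(x,y)$. For $v\in V$, put

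$$
\lambda_v:=[b_v]_L(\zeta),\qquad p^v_k:=[y_kb_v]_L(\zeta),\quad k=1,\dots,n_y. \tag{2}
$$

We call $\zeta$ *admissible* if, for every $v\in V$,

$$
\lambda_v\ge0\quad\text{and}\quad p^v=\lambda_vy^v\ \text{ for some } y^v\in Y.
$$

If $\lambda_v>0$, then $y^v=p^v/\lambda_v$. If $\lambda_v=0$, the choice of $y^v$ does not matter, since it only enters terms that are multiplied by $\lambda_v$. Such terms are always read as zero.

### 2.2 A description of the convex hull

**Theorem 1** *Let $f:X\times Y\to\mathbf R$. Assume that, for every $v\in V$, the convex hull of the epigraph of $f(v,\cdot)$ is the epigraph of a function $g_v:Y\to\mathbf R$. Then*

$$
\mathcal E_f=\Big\{(\zeta,\mu)\ \Big|\ \zeta\text{ is admissible},\ \ \mu\ge\sum_{v\in V}\lambda_v\,g_v(y^v)\Big\} \tag{3}
$$

*holds if and only if*

$$
f(x,y)\ge\sum_{v\in V}b_v(x)\,g_v(y)\quad\text{for all }(x,y)\in X\times Y. \tag{4}
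$$

*Condition* (4) *is satisfied whenever $f$ is component-wise concave in $x$.*

*Proof* Each $g_v$ is convex and satisfies $g_v\le f(v,\cdot)$. The last assertion therefore follows from Lemma 1. Assume now that (4) holds.

"$\supseteq$". By Lemma 1, $x^J=\sum_v v^Jb_v(x)$ holds on the full-dimensional box $X$, and hence as an identity of polynomials. Linearize this identity and its product with $y_k$ at an admissible point $\zeta$. This gives

$$
z_J=\sum_v\lambda_vv^J,\qquad w^k_J=\sum_v\lambda_vy^v_kv^J\qquad\text{for all }J\subseteq N_x\text{ and all }k.
$$

In other words, $\sum_v\lambda_v=1$ and $\zeta=\sum_v\lambda_v\Phi(v,y^v)$. If $r:=\mu-\sum_v\lambda_vg_v(y^v)\ge0$, then

$$
(\zeta,\mu)=\sum_v\lambda_v\big(\Phi(v,y^v),\ g_v(y^v)+r\big).
$$

The map $(y,s)\mapsto(\Phi(v,y),s)$ is affine and sends the epigraph of $f(v,\cdot)$ into $\mathcal E_f$. It thus sends the epigraph of $g_v$ into $\mathcal E_f$ as well. So $(\zeta,\mu)$ is a convex combination of points of $\mathcal E_f$.

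"$\subseteq$". Let $(\zeta,\mu)\in\mathcal E_f$. There are points $(\xi^i,\eta^i)\in X\times Y$ and convex multipliers $t_i$ with $\zeta=\sum_it_i\Phi(\xi^i,\eta^i)$ and $\mu\ge\sum_it_if(\xi^i,\eta^i)$. Put $t_{iv}:=t_ib_v(\xi^i)\ge0$. As the functions in Eq. (2) are affine in $\zeta$,

$$
\lambda_v=\sum_it_{iv},\qquad p^v=\sum_it_{iv}\eta^i.
$$

If $\lambda_v=0$, then $p^v=0$. Otherwise, $y^v=p^v/\lambda_v$ is a convex combination of the $\eta^i$ and lies in $Y$. Hence $\zeta$ is admissible, and condition (4) and Jensen's inequality give

$$
\mu\ \ge\ \sum_v\sum_it_{iv}\,g_v(\eta^i)\ \ge\ \sum_v\lambda_v\,g_v(y^v).
$$

Conversely, assume (3). At the point $(\Phi(x,y),f(x,y))\in\mathcal E_f$ we have $\lambda_v=b_v(x)$ and may take $y^v=y$. The inequality in (3) then reads as (4). □

*Remark 1* The function $g_v$ is the convex envelope of $f(v,\cdot)$. It exists in each of the following cases.

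(a) If $f(v,\cdot)$ is convex, then $g_v=f(v,\cdot)$.

(b) If $Y=[l^y,u^y]$ is an interval with $l^y<u^y$ and $f(v,\cdot)$ is concave, then $g_v$ is the secant through the two endpoints. Indeed, the secant lies below $f(v,\cdot)$, and its graph is a segment joining two points of the graph of $f(v,\cdot)$.

(c) If $Y$ is compact and $f(v,\cdot)$ is continuous, then its graph is compact, and so is the convex hull of the graph [7, Thm. 17.2]. The value $g_v(y)$ is the least $s$ for which $(y,s)$ lies in this hull.

Only (a) and (b) are needed for Classes 1 and 2.

The RLT polytopes are a special case of Theorem 1. For a box $B\subseteq\mathbf R^n$, let $\mathcal S^{(n)}_B$ denote the convex hull of the vectors of all nonconstant multilinear monomials in $n$ variables, evaluated at the points of $B$. When $n=n_x+1$, we identify $w^k_J$ with the coordinate indexed by $J\cup\{n\}$.

**Corollary 1** (cf. [1,9,10]) *The admissible points form the set $\operatorname{conv}\Phi(X\times Y)$. If $Y=[l^y,u^y]$ and $n_y\ge1$, then $\zeta$ is admissible if and only if*

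$$
(z,w^k)\in\mathcal S^{(n_x+1)}_{X\times[l^y_k,u^y_k]}\quad\text{for }k=1,\dots,n_y.
$$

*Proof* For the first claim, apply Theorem 1 to $f=0$ and project out $\mu$. For a box $Y$, admissibility means that $\lambda_v\ge0$ and $l^y_k\lambda_v\le p^v_k\le u^y_k\lambda_v$ for all $v$ and $k$. For fixed $k$, these inequalities say that $(z,w^k)$ is admissible with respect to the interval $[l^y_k,u^y_k]$. Now apply the first claim to this interval. □

To obtain the coefficients in the form used in [3], we multiply out $b_v$. Let $\alpha(v)$ be the number of indices $j$ with $v_j=l^x_j$, and put

$$
\Delta:=\prod_{j\in N_x}(u^x_j-l^x_j),\qquad e_v(z):=\sum_{J\subseteq N_x}(-1)^{|J|+\alpha(v)}\,v^{N_x\setminus J}z_J.
$$

The denominator of $b_v$ equals $(-1)^{\alpha(\hat v)}\Delta$, and its numerator equals $\sum_J(-1)^{|J|}\hat v^{N_x\setminus J}x^J$. Therefore

$$
\lambda_v=\frac{e_{\hat v}(z)}{\Delta},\qquad y^v_k=\frac{\sum_{J\subseteq N_x}(-1)^{|J|+\alpha(\hat v)}\,\hat v^{N_x\setminus J}\,w^k_J}{e_{\hat v}(z)}\quad\text{if }\lambda_v\neq0. \tag{5}
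$$

### 2.3 Component-wise concave functions

Let $n_y=0$. For $f:X\to\mathbf R$, put $m_f:=\sum_vf(v)b_v$. Since $b_v$ equals one at $v$ and zero at the other vertices, $m_f$ agrees with $f$ on $V$. By Lemma 1, it is the only multilinear function that does so.

**Corollary 2** ([3, Thm. 1]; see also [8]) *The description*

$$
\mathcal E_f=\{(z,\mu)\mid z\in\mathcal S^{(n_x)}_X,\ \mu\ge[m_f]_L(z)\}
$$

*holds if and only if $f\ge m_f$ on $X$. In particular, it holds if $f$ is component-wise concave. Moreover, $\mathcal S^{(n_x)}_X=\{z\mid e_v(z)\ge0\text{ for all }v\in V\}$ and $[m_f]_L(z)=\Delta^{-1}\sum_ve_{\hat v}(z)f(v)$.*

*Proof* Use Theorem 1 with $g_v=f(v)$, together with Corollary 1 and Eq. (5). □

## 3 Extended formulations for the two classes

From now on, both $X$ and $Y=[l^y,u^y]$ are full-dimensional boxes. Corollary 2 covers both classes for $n_y=0$, so we assume $n_y\ge1$.

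### 3.1 Class 1

Let $n_y=1$ and $n:=n_x+1$. Then $\zeta=(z,w^1)$ has one coordinate for each nonconstant multilinear monomial in $(x,y)$, and $\mathcal E_f$ is the set called $\mathcal U_f$ in [3]. For a vertex $a$ of $X\times Y$, we define $e_a(\zeta)$ as in Sect. 2.2, with the box $X\times Y$ in place of $X$.

**Theorem 2** ([3, Thm. 4]) *Let $f:X\times Y\to\mathbf R$ be component-wise concave in $x$. Let $V=V_1\cup V_2$ be a partition such that $f(v,\cdot)$ is convex for $v\in V_1$ and concave for $v\in V_2$. Then $(\zeta,\mu)\in\mathcal E_f$ if and only if $\zeta\in\mathcal S^{(n)}_{X\times Y}$ and*

$$
\mu\ge\sum_{v\in V_1}\lambda_vf(v,y^v)+\sum_{v\in V_2}\big(\lambda_{v,l}f(v,l^y)+\lambda_{v,u}f(v,u^y)\big),
$$

*where $\lambda_v$ and $y^v$ are given by* Eq. (5), *and*

$$
\lambda_{v,l}=\frac{e_{(\hat v,u^y)}(\zeta)}{\Delta\,(u^y-l^y)},\qquad \lambda_{v,u}=\frac{e_{(\hat v,l^y)}(\zeta)}{\Delta\,(u^y-l^y)}.
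$$

*Proof* Apply Theorem 1 and Corollary 1, with $g_v=f(v,\cdot)$ for $v\in V_1$ and with the secant for $v\in V_2$. In the second case,

$$
\lambda_vg_v(y^v)=\frac{u^y\lambda_v-p^v}{u^y-l^y}\,f(v,l^y)+\frac{p^v-l^y\lambda_v}{u^y-l^y}\,f(v,u^y).
$$

The two coefficients are the linearizations of $b_v(x)\frac{u^y-y}{u^y-l^y}$ and $b_v(x)\frac{y-l^y}{u^y-l^y}$. These are the normalized bound-factor products of the vertices $(v,l^y)$ and $(v,u^y)$ of $X\times Y$. The first formula in Eq. (5), applied to this box, shows that the coefficients equal $\lambda_{v,l}$ and $\lambda_{v,u}$. □

Component-wise concavity entered only through condition (4). It is observed in [3, Rem. 1] that the weaker assumption

$$
f(x,y)\ge\sum_{v\in V}b_v(x)f(v,y)\quad\text{on }X\times Y \tag{6}
$$

suffices. This also follows from Theorem 1, because (6) implies (4). The next example shows that (4) is strictly weaker than (6).

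*Example 1* Let $f(x,y)=(1-x)^2y(1-y)+xy^2$ on $[0,1]^2$. Condition (6) fails at every interior point. However, $f(0,y)=y(1-y)$ is concave and $f(1,y)=y^2$ is convex, so $g_0=0$ and $g_1(y)=y^2$. Condition (4) becomes $f(x,y)\ge xy^2$, which is true. Write $z$, $w_0$ and $w_1$ for the variables of $x$, $y$ and $xy$. Then $\mathcal E_f$ is given by

$$
0\le w_1\le z,\qquad 0\le w_0-w_1\le1-z,\qquad \mu\ge w_1^2/z,
$$

where the last right-hand side is zero for $z=0$.

### 3.2 Class 2

**Theorem 3** ([3, Thm. 5]) *Let $f:X\times Y\to\mathbf R$ be component-wise concave in $x$, and let $f(v,\cdot)$ be convex for every $v\in V$. Then*

$$
\mathcal E_f=\Big\{(\zeta,\mu)\ \Big|\ (z,w^k)\in\mathcal S^{(n_x+1)}_{X\times[l^y_k,u^y_k]}\text{ for }k=1,\dots,n_y,\ \ \mu\ge\sum_{v\in V}\lambda_vf(v,y^v)\Big\},
$$

*where $\lambda_v$ and $y^v$ are given by* Eq. (5).

*Proof* Apply Theorem 1 with $g_v=f(v,\cdot)$, and use Corollary 1. □

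By Theorem 1, if all $f(v,\cdot)$ are convex, then condition (6) is both necessary and sufficient for this description.

### 3.3 Comparison with available proofs

The proofs of Theorems 4 and 5 in [3] have four steps, none of which is a prerequisite here.

1. The variable $x$ is restricted to $V$ by results from [12,14]. In our proof, the weights $t_{iv}$ distribute each point over the vertices directly.
2. Disjunctive programming expresses the least feasible $\mu$ as the value of a minimization problem. We check two inclusions and solve no optimization problem.
3. The constraints of that problem are solved in [3, Lemma 3], using the known inverse of the matrix of monomials at the vertices. We define $\lambda_v$ and $p^v$ by linearization, so there is no system to solve and no uniqueness to prove.
4. The linear constraints are imported from [1,9,10] by way of [3, Lemma 2]. Here they are the case $f=0$ of Theorem 1.

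The treatment in [13] is closer to ours. Its Lemma 1 gives a disjunctive formulation, with perspective functions, of the envelope of a continuous function that is concave in $x$ and convex in $y$. Its Proposition 1 shows that the highest RLT level is exact for objectives of the form $h_0(y)+\sum_jx_jh_j(y)$, with convex $h_j$ and $x$ in the unit cube. The proof passes to the coordinates (2) and reduces the claim to that lemma. The identities in our inclusion "$\supseteq$" are the ones used there, and the analogue of Lemma 1 for concave functions appears in the proof of [13, Thm. 1].

These statements in [13] concern optimal values and envelopes in the original space. They do not describe $\mathcal E_f$, and they do not allow the concave restrictions of Class 1. Our inclusion "$\subseteq$" applies Jensen's inequality directly to an arbitrary convex combination in the extended space. This is the elementary step that underlies the convexity of perspective functions, and carrying it out in place removes the need for a separate disjunctive formulation. Theorems 2 and 3 thus rest only on Lemma 1 and the two inclusions in Theorem 1.
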